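# Beyond the Scalar Correction: A Cascade of Spectral Phase Transitions in Blockwise Radial Models, with Optimal Sphericity Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin and Zhou (2026) introduced a blockwise mixed radial model whose spectral fluctuations change scale when an index $\phi$ crosses $1$, although the Marčenko–Pastur law persists for $\phi<2$. Under sphericity, their correction is a single scalar. We ask how much more the spectrum reveals about the radial variables.

For Gaussian directions, we show that $\phi=1$ is the first of infinitely many transitions, located at $\phi=1,\frac43,\frac32,\frac85,\dots$. Between two transitions, the first $k=\lfloor 2/(2-\phi)\rfloor$ traces are asymptotically sufficient, in total variation, for the joint law of all eigenvalues, and the first $k-1$ are not.

As an application, we find the exact asymptotic power envelope of eigenvalue based sphericity tests against a subcritical spike when the radial law is unknown. The envelope drops at every transition. Explicit higher order versions of John's statistic approach it, require no estimate of the radial law or of the blocks, and remain valid for non-Gaussian directions.

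## 1. Introduction

Spectral tests for a large covariance matrix are usually calibrated by the central limit theorem of Bai and Silverstein (2004) or one of its extensions. Corrections are known for non-Gaussian independent components (Pan and Zhou, 2008; Wang and Yao, 2013), elliptical populations (Hu et al., 2019; Zhang, Hu and Li, 2022) and scale mixtures (Li and Yao, 2018).

Yin and Zhou (2026) express corrections of this type through a fourth order kernel $\Gamma_n$. In their main example, each block of coordinates is multiplied by a random radius. If the blocks have size of order $p$ and the squared radii have variance of order $p^{-\delta}$, the kernel has order $p^{\phi}$ with $\phi=2-\delta$. They locate a change of fluctuation scale at $\phi=1$. Under sphericity, they reduce the correction to the number $\gamma_n=\Gamma_n(I,I)$.

For $\phi>1$, their normalization retains only the largest fluctuations. A subcritical spike changes a linear spectral statistic by $O(1)$, and is invisible on that scale. This raises two questions. How many features of the spectrum do the radii affect? How much testing power remains once these features are discarded?

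Our first contribution answers the first question for Gaussian directions. Suppose the squared radii are within $\varepsilon$ of one. Given the radii, the spectrum is within $O(\varepsilon+n\varepsilon^{k+1})$ in total variation, up to an exponentially small term, of an exponential family generated by $\operatorname{tr}S,\dots,\operatorname{tr}S^k$. The threshold $n\varepsilon^{k+1}\asymp1$ is sharp. In particular, for $\phi>4/3$, two spherical populations with identical kernels $\Gamma_n$ can have asymptotically singular spectra.

Our second contribution is a sequence of explicit statistics $Z_2,Z_3,\dots$, beginning with a version of John's statistic. Those of order greater than $k$ are asymptotically free of the radii. At its own critical scale in the one block model, $Z_k$ is shifted by the $k$th free cumulant of the radial law. For $k=2$, this is the correction of Yin and Zhou.

Our third contribution is to prove that these statistics contain all the power available to a valid eigenvalue based test.

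The closest statistical result is the Gaussian power envelope of Onatski, Moreira and Hallin (2013). It coincides with the first level of our envelope, and we use their likelihood expansion. The elliptical and mixture results above concern linear statistics, and give neither sufficiency nor an upper bound on power.

On the probabilistic side, the closest work is Figalli and Guionnet (2016), who describe eigenvalues of weakly coupled matrix models as perturbed log-gases. We use integration by parts on the orthogonal group as in Collins, Guionnet and Maurel-Segala (2009), and the logarithmic Sobolev inequality for log-gases as in Erdős et al. (2012). The additional step here is to follow one marked singular vector through the recursion and track the degree produced by each power of $\varepsilon$. Our statistics combine the idea of score matching (Hyvärinen, 2005) with Neyman's orthogonalization against nuisance scores.

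Section 2 specifies the model. Section 3 states the sufficiency results, and Section 4 treats testing. All proofs are in the Supplementary Material below.

## 2. General model and assumptions

### 2.1. Model description

Partition the $p$ coordinates into at most $B$ blocks, with coordinate projections $P_b$. We observe
$$
r_i=\sigma\,(I+hvv^\top)^{1/2}\Big(\sum_b\rho_{bi}P_b\Big)x_i,\qquad
S=\frac1n\sum_{i=1}^n r_ir_i^\top .
$$
Here $\sigma>0$, $v$ is a deterministic unit vector, and $h\ge0$ is fixed. The *spectrum* is the vector $\lambda_1\ge\dots\ge\lambda_p$ of eigenvalues of $S$. The following conditions hold throughout.

**Condition 2.1.** The number $B$ is fixed, and $c_n=p/n\to c\in(0,\infty)$.

**Condition 2.2.** The coordinates of the directions $x_i$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment.

**Condition 2.3.** The vectors $(\rho_{bi})_b$ have positive entries, are i.i.d. in $i$, and are independent of the directions. Their law may depend on $n$. The mean $\mathrm E\rho_{bi}^2$ is the same for all blocks, and
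$$|\rho_{bi}^2-1|\le\varepsilon=\varepsilon_n\to0 .$$

Thus $h=0$ is the spherical null. For a law $G$ on $[-1,1]$, let $\mathrm{Ell}(G,h)$ be the submodel with one block, Gaussian directions, $\sigma=1$, and $\rho_i^2=1+\varepsilon\zeta_i$ with $\zeta_i\sim G$.

**Remark 2.1 (Relation to the index $\phi$).** For blocks of size of order $p$, the index $\phi$ corresponds to $\varepsilon\asymp p^{-(2-\phi)/2}$. Theorems 3.2(a) and 4.1 are proved conditionally on the radii. They therefore need the bound in Condition 2.3 only with probability tending to one, and allow the radii to be dependent across observations.

### 2.2. The reference family

Let $W$ denote $S$ for standard Gaussian observations, and let $\mu$ be the law of its spectrum. Put $K=2(3+\sqrt c)^2$. For $\theta\in\mathbb R^k$, define the probability measure
$$
d\mu_\theta\ \propto\ \mathbf 1\{\lambda_1\le K\}\exp\Big(\frac n2\sum_{l=1}^k\frac{\theta_l}{l}\operatorname{tr}S^l\Big)\,d\mu .
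$$
This exponential family has sufficient statistic
$$\mathbf t_k=(\operatorname{tr}S,\dots,\operatorname{tr}S^k).$$

## 3. Main results under the spherical null

### 3.1. The joint law of the eigenvalues

**Theorem 3.1.** Assume Gaussian directions, $h=0$ and $\sigma=1$, and fix $k\ge1$. Let $\nu$ be the conditional law of the spectrum given the radii. For all large $n$, there is $\theta\in\mathbb R^k$, depending on the radii, such that $|\theta_l|\le C\varepsilon^l$ and
$$
d_{\rm TV}(\nu,\mu_\theta)\le C(\varepsilon+n\varepsilon^{k+1})+e^{-n}.
$$
The constant $C$ depends only on $k$, $B$ and $c$.

The theorem does not require $\nu$ to be contiguous to the Wishart law $\mu$. For $\phi>1$, the radii can shift the traces by a positive power of $n$.

### 3.2. The cascade of phase transitions

Let $\mathcal A=\{p\lambda_1\le (K/2)\operatorname{tr}S\}$. This event is scale invariant and has probability tending to one.

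**Theorem 3.2.** Fix $k\ge1$.

(a) Suppose $n\varepsilon^{k+1}\to0$. For every sequence of null populations with Gaussian directions, there are functions $\psi_n$ such that
$$
d_{\rm TV}\big(\operatorname{Law}(\lambda_1,\dots,\lambda_p),\ \mathbf 1_{\mathcal A}\,\psi_n(\mathbf t_k)\,\mu\big)\to0 .
$$

(b) Suppose $n\varepsilon^{k+1}\to\infty$. There are null populations $\mathrm{Ell}(G_n,0)$ and $\mathrm{Ell}(G_n',0)$ with the same moments up to order $2k+1$ for which the following holds. The total variation distance between their laws of $\mathbf t_k$ tends to $0$, while the distance between their laws of $\mathbf t_{k+1}$ tends to $1$.

Part (a) is an asymptotic factorization criterion: the population enters only through a function of $\mathbf t_k$. Part (b) shows that this fails completely beyond the threshold. The transitions therefore occur at
$$\phi=2-\frac2k,\qquad k=2,3,4,\dots$$

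**Remark 3.1 (The range of the scalar reduction).** For $k\ge2$, the two populations in (b) have the same covariance and the same kernel $\Gamma_n$. Fourth order information therefore cannot determine the null law of the spectrum when $\phi>4/3$. This happens before the kernel reaches the order $p^{3/2}$ that appears in the stability condition of Yin and Zhou.

## 4. Sphericity testing under unknown radial fluctuation

### 4.1. Higher order John statistics

For polynomials $f$, define $\mathcal D_S(f)$ by linearity from
$$
\mathcal D_S(\lambda^a)=\frac1n\Big\{\sum_{l=0}^a\operatorname{tr}S^l\operatorname{tr}S^{a-l}+(n-p+a)\operatorname{tr}S^a\Big\},\qquad \operatorname{tr}S^0=p.
$$
Let $\hat f_0,\hat f_1,\dots$ be the orthonormal polynomials, with positive leading coefficients, of the probability measure $\sum_i\lambda_i\delta_{\lambda_i}/\operatorname{tr}S$. Each exists with probability tending to one. Set
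$$
Z_j=-\frac{\mathcal D_S(\hat f_{j-1})}{\sqrt{2c_nj}}\quad(j\ge2),\qquad
\beta_j(h)=\frac{(h/\sqrt c)^j}{\sqrt{2j}}\quad(j\ge1).
$$
Each $Z_j$ is a scale invariant function of the spectrum. If $U=p\operatorname{tr}S^2/(\operatorname{tr}S)^2-1$ is John's statistic, substitution gives
$$Z_2=(1+o_P(1))\,\frac{nU-p-1}{2}.$$

**Theorem 4.1.** Suppose $n\varepsilon^{k+1}\to0$, where either $k\ge2$, or $k=1$ and the directions are Gaussian. For $0\le h<\sqrt c$ and fixed $J>k$,
$$
(Z_{k+1},\dots,Z_J)\xrightarrow{d}N\big((\beta_{k+1}(h),\dots,\beta_J(h)),\,I\big).
$$

The next result identifies the quantity that appears at each transition.

**Proposition 4.2.** Let $k\ge2$ and $n\varepsilon^k\to\tau\in(0,\infty)$. Under $\mathrm{Ell}(G,0)$,
$$
Z_k\xrightarrow{d}N\Big(\frac{\tau c^{k/2}\kappa_k(G)}{\sqrt{2k}},\,1\Big),
$$
where $\kappa_k(G)$ is the $k$th free cumulant of $G$.

For centered $G$, the shift at $\phi=1$ is the limit of $\gamma_n/(2p)$. At $\phi=4/3$ it is proportional to $\mathrm E\zeta^3$, and at $\phi=3/2$ to $\mathrm E\zeta^4-2(\mathrm E\zeta^2)^2$.

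### 4.2. The power envelope

Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Define
$$
\Lambda_k^2(h)=\sum_{j>k}\frac{(h^2/c)^j}{2j},\qquad
\Lambda_{k,J}^2(h)=\sum_{j=k+1}^J\frac{(h^2/c)^j}{2j}.
$$

**Theorem 4.3.** Suppose $n\varepsilon^k\to\infty$ and $n\varepsilon^{k+1}\to0$, and let $0<h<\sqrt c$.

(a) Let $\varphi_n$ be tests depending only on the spectrum. Assume $\limsup\mathrm E\varphi_n\le\alpha$ under $\mathrm{Ell}(G_n,0)$ for every sequence $G_n$. Then, for every $G$ with a density, the power under $\mathrm{Ell}(G,h)$ satisfies
$$\limsup\mathrm E\varphi_n\le\Phi(\Lambda_k(h)-z_\alpha).$$

(b) In the whole model covered by Theorem 4.1, the test that rejects when
$$\sum_{j=k+1}^J\beta_j(h)Z_j>z_\alpha\Lambda_{k,J}(h)$$
has asymptotic size $\alpha$ and asymptotic power $\Phi(\Lambda_{k,J}(h)-z_\alpha)$ against the spike $h$.

Since $J$ is arbitrary, $\Phi(\Lambda_k(h)-z_\alpha)$ is the exact asymptotic maximin power. It is also the exact envelope at each alternative in (a). Table 1 evaluates the formula.

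*Table 1. The first four phases, with the envelope at $\alpha=0.05$ and $h^2/c=0.9$.*

| Range of $\phi$ | Sufficient traces | First statistic free of the radii | Envelope |
|---|---|---|---|
| $(0,1)$ | 1 | $Z_2$ | 0.21 |
| $(1,4/3)$ | 2 | $Z_3$ | 0.17 |
| $(4/3,3/2)$ | 3 | $Z_4$ | 0.15 |
| $(3/2,8/5)$ | 4 | $Z_5$ | 0.14 |

Since $\Lambda_k(h)\to0$, an eigenvalue based test that is valid for every $\phi<2$ has worst case asymptotic power at most $\alpha$ against each subcritical spike.

**Remark 4.1 (Scope).** The upper bound concerns the spectrum of $S$. It does not apply to spatial sign tests or to the corrected John test of Yin and Zhou, which also use the norms $\|r_i\|$. The total variation approximation is proved for Gaussian directions only. We do not determine the envelope exactly at the critical scales.

## Supplementary Material

Write $X=n^{-1/2}(r_1,\dots,r_n)$, $X_0=n^{-1/2}(x_1,\dots,x_n)$ and $S_0=X_0X_0^\top$. For Gaussian directions we take $W=S_0$. Put $m_l=n^{-1}\operatorname{tr}S^l$. For fixed radii, $\bar{\mathrm E}$ denotes expectation with Gaussian directions, $h=0$ and $\sigma=1$, and $\bar m_l=\bar{\mathrm E}m_l$.

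Let $F_c$ be the Marčenko–Pastur law, and let $T_j,U_j$ be the Chebyshev polynomials. Define
$$
\chi(\lambda)=\frac{\lambda-1-c}{2\sqrt c},\qquad
\xi_j(M)=\sqrt{2/j}\,\big\{\operatorname{tr}T_j(\chi(M))-\mathrm E\operatorname{tr}T_j(\chi(W))\big\}.
$$
Conditional limits are proved along every deterministic sequence of admissible radii, and so are uniform in the radii. The auxiliary Lemmas S5.1–S5.4 are collected in Section S5.

## S1. Proof of Theorem 3.1

Fix the radii. The entries of $X$ are independent Gaussians with variances at most $2/n$. Let $s_1\ge\dots\ge s_N$ be its singular values, where $N=\min(p,n)$, and put $R=1+s_1$. We have $\mathrm Es_1\le\sqrt2(1+\sqrt{c_n})$ and $\|\nabla_Xm_l\|_F\le Cn^{-1/2}R^{2l-1}$. Gaussian concentration and the Gaussian Poincaré inequality in $L^q$ give
$$
\Pr(s_1^2>K)\le e^{-n},\qquad \|R\|_{L^q}\le C_q,\qquad \|m_l-\bar m_l\|_{L^q}\le C_{l,q}/n. \tag{S1.1}
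$$

The density of $X$ is proportional to $\exp\{-\frac n2\operatorname{tr}XX^\top+H(X)\}$, where
$$
H(X)=\frac n2\operatorname{tr}(X^\top\mathcal EX),\qquad
\mathcal EX=\sum_bP_bXE_b,\qquad E_b=\operatorname{diag}(1-\rho_{bi}^{-2})_{i\le n}.
$$
Here $\sum_b\|E_b\|\le2B\varepsilon$.

Given $s$, write $X=\sum_is_iu_iv_i^\top$, where $u_i$ and $v_i$ are the columns of $O_1\in O(p)$ and $O_2\in O(n)$. Let $\mathrm E_s$ be expectation under product Haar measure tilted by $e^H$. This gives the conditional law of $X$ given $s$. Moreover, $g=d\nu/d\mu$ is proportional to the Haar average of $e^H$, so
$$
\partial_{s_i}\log g=n\,\mathrm E_s[u_i^\top(\mathcal EX)v_i]. \tag{S1.2}
$$

### S1.1. Polynomial approximation of the score

**Lemma S1.1.** Let the $E_b$ be any symmetric matrices with $\sum_b\|E_b\|\le\omega\le1$. There are polynomials $\Theta_1,\dots,\Theta_k$ in $m=(m_1,\dots,m_{k-1})$, of degree at most $k$, such that for all $s_1\ge\dots\ge s_N\ge0$ and all $i$,
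$$
\Big|\mathrm E_s[u_i^\top(\mathcal EX)v_i]-\sum_{l=1}^k\Theta_l(m)s_i^{2l-1}\Big|
\le C\Big(\frac\omega n+\omega^{k+1}\Big)R^{2k+1}.
$$
The coefficients of $\Theta_l$ are $O(\omega^l)$ and do not depend on $s$ or $i$. The polynomial $\Theta_k$ is constant. Multiplying $\mathcal E$ by $t>0$ multiplies $\Theta_l(0)$ by $t^l$.

*Proof.* **Words and monomials.** Fix $s$ and $i$, and regard $\mathbb R^p$ and $\mathbb R^n$ as different spaces even if $p=n$. A *moving factor* of degree $d$ is one of the following:

- an alternating product of $d\ge1$ matrices $X$ and $X^\top$;
- a *marked* factor $s_i^dyy'^\top$, with $d\ge0$ and $y,y'\in\{u_i,v_i\}$.

Since $Xv_i=s_iu_i$ and $X^\top u_i=s_iv_i$, a composable product of two moving factors, at most one of them marked, is again a moving factor. Its degree is the sum of the degrees.

A *word of length $q\ge1$* is a square product $w=A_1M_1\cdots A_qM_q$. Here the $M_l$ are moving factors, and the $A_l$ are deterministic operators on $\mathbb R^p$ or $\mathbb R^n$ of norm at most one. A single square moving factor is a word of length zero. Put $[w]=\operatorname{tr}w$ if $w$ contains a mark, and $[w]=n^{-1}\operatorname{tr}w$ otherwise.

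A *monomial* is a product of such brackets containing exactly one mark. Its degree is the total degree of its moving factors. Its *complexity* is the sum of the squared lengths of its words. A marked word has rank at most one, so a monomial of degree $d$ is bounded by $C_dR^d$. A monomial of complexity zero has the form $s_i^a\prod_rm_{l_r}$, with degree $a+2\sum_rl_r$.

**One reduction step.** Consider a monomial $[w]\Psi$ of degree $d$, where $w$ has length $q\ge1$. Suppose $w$ acts on $\mathbb R^p$. The other case is symmetric, using $O_2$.

Let $\Omega=e_\alpha e_\beta^\top-e_\beta e_\alpha^\top$, and let $\partial_{\alpha\beta}$ differentiate along $O_1\mapsto e^{t\Omega}O_1$. Invariance of Haar measure gives
$$
\sum_{\alpha,\beta}\mathrm E_s\big[\Psi\,\partial_{\alpha\beta}w_{\alpha\beta}
+w_{\alpha\beta}\,\partial_{\alpha\beta}\Psi
+w_{\alpha\beta}\Psi\,\partial_{\alpha\beta}H\big]=0. \tag{S1.3}
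$$
Differentiating a moving factor inserts $\Omega$ at its left end and $-\Omega$ at its right end, whenever that end lies in $\mathbb R^p$. The sums are evaluated by
$$
\sum_{\alpha,\beta}(Y\Omega Y')_{\alpha\beta}=\operatorname{tr}Y\operatorname{tr}Y'-\operatorname{tr}(YY'^\top),\qquad
\sum_{\alpha,\beta}w_{\alpha\beta}\operatorname{tr}(\Omega Y)=\operatorname{tr}((w-w^\top)Y).
$$
The insertion at the right end of $M_q$ contributes $-(p-1)\Psi\operatorname{tr}w$. Solving (S1.3) for $\mathrm E_s([w]\Psi)$ leaves three kinds of terms.

1. Every other insertion in $w$ cuts it as $w=YY'$ and contributes
$$\pm\frac n{p-1}\mathrm E_s([Y][Y']\Psi)+O(R^d/n).$$
Merge cyclically adjacent factors of the same kind in each trace. A cut after $M_l$, with $l<q$, gives lengths $l$ and $q-l$. A cut after $A_l$ gives lengths $l-1$ and $q-l$. A purely deterministic bracket is absorbed as a bounded coefficient. In each case the degree is unchanged and the complexity decreases.

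2. Differentiating $\Psi$ joins $w$ or $w^\top$ to another word in one trace. If one of the two words is marked, this trace has bounded rank and the prefactor is $1/(n(p-1))$. Otherwise the trace costs a factor $O(n)$ and the prefactor is $1/(n^2(p-1))$. These terms are $O(R^d/n^2)$.

3. Since $\partial_{\alpha\beta}H=n\sum_b\operatorname{tr}(\Omega XE_bX^\top P_b)$, the last term in (S1.3) gives monomials of degree $d+2$. Their coefficients have total absolute value at most $C\omega$.

**Iteration.** Start from
$$u_i^\top(\mathcal EX)v_i=\sum_b\operatorname{tr}(P_bXE_b\,v_iu_i^\top),$$
which has degree one and total coefficient at most $\omega$. Apply the reduction in a fixed order. Stop a branch when its complexity is zero or its degree reaches $2k+1$.

A monomial of degree $d$ has at most $d+1$ moving factors, so the number of steps on each branch is bounded in terms of $k$. The monomials of degree $2j-1$ have total coefficient $O(\omega^j)$, and each coefficient is homogeneous of degree $j$ in $\mathcal E$.

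The monomials of degree $2k+1$ thus contribute $O(\omega^{k+1}R^{2k+1})$, and the errors from steps 1 and 2 total $O(\omega R^{2k+1}/n)$. Every remaining monomial is $s_i^{2l-1}\prod_rm_{l_r}$ with $l+\sum_rl_r=j\le k$. Collecting terms proves all the assertions. ∎

### S1.2. From the score to total variation

Put $\theta_l=\Theta_l(\bar m)$, which is a measurable function of the radii of size $O(\varepsilon^l)$. Let
$$
\Delta=\varepsilon+n\varepsilon^{k+1},\qquad
\mathrm{err}_i=\mathrm E_s[u_i^\top(\mathcal EX)v_i]-\sum_{l\le k}\theta_ls_i^{2l-1}.
$$
Lemma S1.1, (S1.1) and Hölder's inequality give
$$
\mathrm E\max_i\mathrm{err}_i^2\le C\Delta^2/n^2. \tag{S1.4}
$$

On the convex set $\sqrt K>s_1>\dots>s_N>0$, the density of $\mu_\theta$ is proportional to
$$
\prod_{i<j}(s_i-s_j)(s_i+s_j)\prod_is_i^{|n-p|}
\exp\Big\{-\frac n2\sum_i\Big(s_i^2-\sum_l\frac{\theta_l}{l}s_i^{2l}\Big)\Big\}.
$$
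Its negative logarithm has Hessian at least $n(1-C\varepsilon)I\ge(n/2)I$. Let $\nu^K$ be $\nu$ conditioned on $\lambda_1\le K$. The logarithmic Sobolev inequality of Lemma S5.1(d), together with (S1.2) and (S1.4), gives
$$
\mathrm{KL}(\nu^K\,|\,\mu_\theta)\le\frac1n\,\mathrm E_{\nu^K}\sum_i(n\,\mathrm{err}_i)^2\le C\Delta^2 .
$$
Pinsker's inequality and $d_{\rm TV}(\nu,\nu^K)\le e^{-n}$ complete the proof. ∎

## S2. Proof of Theorem 3.2

**Part (a).** First take $\sigma=1$ and fix the radii. The event $\mathcal A\cap\{\operatorname{tr}S\le2p\}$ implies $\lambda_1\le K$. Its probability tends to one under $\nu$, because $\|X-X_0\|\le B\varepsilon\|X_0\|$. By Theorem 3.1, the same holds under $\mu_\theta$.

Conditioning $\mu_\theta$ on this event gives a law of the form $\mathbf 1_{\mathcal A}\psi(\mathbf t_k)\mu$, at distance $o(1)$ from $\nu$. Averaging over the radii preserves this form. So does rescaling by $\sigma^2$, since $\mathcal A$ is scale invariant and the density of a rescaled Wishart law relative to $\mu$ is a function of $\operatorname{tr}S$.

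**Part (b).** Decreasing $\varepsilon$ only shrinks the model. We may therefore assume also that $\sqrt n\,\varepsilon^{k+1}\le1$.

Let $G$ be uniform on $[-1,1]$, and let $q$ be the Legendre polynomial of degree $k+1$. Put
$$dG_n'=\big(1+(n\varepsilon^{k+1})^{-1/2}q\big)\,dG .$$
For large $n$ this is a probability law with the same first $k$ moments as $G$. The two populations hence agree in all moments up to order $2k+1$.

Let $D=\operatorname{diag}(\rho_i^2)$ and $d_l=n^{-1}\operatorname{tr}(D-I)^l$. By Lemmas S5.1(a) and S5.2, given $D$, the vector $\mathbf t_k-\bar{\mathrm E}\mathbf t_k$ converges to a fixed Gaussian law. It is a polynomial of bounded degree in standard Gaussian variables. The Gram matrix of its gradients has entries
$$
\frac{4ll'}n\operatorname{tr}\big(S^{l-1}X_0D^2X_0^\top S^{l'-1}\big)\xrightarrow{P}4ll'c\int\lambda^{l+l'-1}dF_c .
$$
The limiting matrix is positive definite. By Fatou's lemma and Lemma S5.1(e), the convergence holds in total variation.

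By Lemma S5.3, $\bar{\mathrm E}\mathbf t_k$ depends only on $d_1,\dots,d_k$. Lemma S5.4 couples the two radial samples so that these numbers agree with probability tending to one. This proves the assertion about $\mathbf t_k$.

Now apply the inverse map in Lemma S5.3 to $(m_1,\dots,m_{k+1})$, and call the last coordinate $\hat d_{k+1}$. By (S1.1) and $\sqrt n\,\varepsilon^{k+1}\le1$, under either population,
$$
n\hat d_{k+1}=nd_{k+1}+O_P(1)=n\varepsilon^{k+1}\mathrm E\zeta^{k+1}+O_P(1).
$$
The two centers differ by a nonzero constant times $(n\varepsilon^{k+1})^{1/2}$, which diverges. The two laws of $\mathbf t_{k+1}$ are therefore asymptotically singular. ∎

## S3. Proofs of Theorem 4.1 and Proposition 4.2

By scale invariance, take $\sigma=1$. Fix the radii, and let $\theta$ be the parameter constructed for them in Section S1. For a polynomial $f$, define
$$
\mathcal R_S(f)=\operatorname{tr}Sf(S)-\sum_{l=1}^k\theta_l\operatorname{tr}S^lf(S)-\mathcal D_S(f).
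$$

### S3.1. Centering

The vector field $X\mapsto f(XX^\top)X$ has divergence $n\mathcal D_S(f)$. To check this, take $f=\lambda^a$. The $a+1$ occurrences of $X$ contribute $\sum_{l=0}^a\operatorname{tr}S^l\operatorname{tr}(X^\top X)^{a-l}$, and each of the $a$ occurrences of $X^\top$ contributes $\operatorname{tr}S^a$.

Gaussian integration by parts therefore gives
$$\bar{\mathrm E}\mathcal D_S(f)=\bar{\mathrm E}\operatorname{tr}\big[X^\top f(S)(X-\mathcal EX)\big].$$
Conditioning on the singular values and using (S1.4), we obtain
$$
\bar{\mathrm E}\mathcal R_S(f)=\bar{\mathrm E}\sum_is_if(s_i^2)\,\mathrm{err}_i=O(\Delta)=o(1).
$$

We can write $\mathcal R_S(f)=nQ_n(m)$, where $Q_n$ is a polynomial of degree at most two in finitely many $m_l$, with convergent coefficients. Taylor's formula gives
$$
\mathcal R_S(f)=nQ_n(\bar m)+\nabla Q_n(\bar m)\cdot n(m-\bar m)+O(n|m-\bar m|^2). \tag{S3.1}
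$$
Taking $\bar{\mathrm E}$ and using (S1.1) shows that the deterministic term $nQ_n(\bar m)$ tends to zero.

### S3.2. Linearization

Identity (S3.1) is algebraic, so it also holds for general directions and $h\ge0$. In that setting, $n(m-\bar m)=O_P(1)$ by Lemma S5.2. Since $\theta\to0$ and $\bar m_l\to c\int\lambda^ldF_c$, computing the gradient gives
$$
\mathcal R_S(f)=\operatorname{tr}(\mathcal Lf)(S)-\bar{\mathrm E}\operatorname{tr}(\mathcal Lf)(S)+o_P(1),
$$
where
$$
\begin{aligned}
\mathcal Lf(\lambda)&=\lambda f(\lambda)-(1-c)f(\lambda)-2c\int\frac{\lambda f(\lambda)-yf(y)}{\lambda-y}\,dF_c(y)\\
&=(\lambda-1-c)f(\lambda)-2c\int\frac{f(\lambda)-f(y)}{\lambda-y}\,y\,dF_c(y).
\end{aligned}
$$
In particular, $\mathcal R_S(f)=O_P(1)$ for every fixed $f$.

The measure $y\,dF_c(y)$ is the semicircle law with mean $1+c$ and variance $c$. Its orthonormal polynomials are $f_{j-1}=U_{j-1}\circ\chi$. The identities
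$$
\frac2\pi\int_{-1}^1\frac{U_{j-1}(t)-U_{j-1}(u)}{t-u}\sqrt{1-u^2}\,du=2U_{j-2}(t),\qquad
tU_{j-1}-U_{j-2}=T_j
$$
give $\mathcal Lf_{j-1}=2\sqrt c\,T_j\circ\chi$.

The empirical moments converge, so the coefficients of $\hat f_{j-1}$ converge in probability to those of $f_{j-1}$. Linearity of $\mathcal R_S$ and Lemma S5.2 now yield, for each $j\ge2$,
$$
\frac{\mathcal R_S(\hat f_{j-1})}{\sqrt{2c_nj}}=\xi_j(S_0)+\beta_j(h)+o_P(1). \tag{S3.2}
$$

For $j>k$, orthogonality gives $\operatorname{tr}S^l\hat f_{j-1}(S)=0$ for $1\le l\le k$. The unknown $\theta$ cancels exactly, and the left side of (S3.2) equals $Z_j$. Lemma S5.1(a) proves Theorem 4.1. ∎

### S3.3. The critical scale

In Proposition 4.2 we have $n\varepsilon^{k+1}\to0$, so (S3.2) applies with $j=k$. Only the term containing $\theta_k$ fails to cancel. Since $f_{k-1}$ has leading coefficient $c^{-(k-1)/2}$,
$$\operatorname{tr}S^k\hat f_{k-1}(S)=p\,c^{(k-1)/2}(1+o_P(1)).$$
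As $n\theta_k=O(1)$, it follows that
$$Z_k=\xi_k(W)+\frac{n\theta_kc^{k/2}}{\sqrt{2k}}+o_P(1).$$

It remains to identify $\theta_k=\Theta_k(0)$. Put $A=(I-D^{-1})/\varepsilon$. Its norm is bounded and its spectral law converges to $G$ in probability, so we may work along radii for which this law converges.

Apply Lemma S1.1 to the operator $X\mapsto tXA$, with small fixed $t>0$ and $s=(1,0,\dots,0)$. Here every $m_l$ equals $1/n$. By homogeneity,
$$
t\,\mathrm E_s[v_1^\top Av_1]=\sum_{l\le k}t^l\varepsilon^{-l}\Theta_l(0)+O(n^{-1}+t^{k+1}).
$$
By Lemma S5.1(g) and convergence of derivatives of convex functions, the left side tends to $\sum_{l\ge1}\kappa_l(G)t^l$. The numbers $\varepsilon^{-l}\Theta_l(0)$ are bounded. Letting $t\downarrow0$ shows that each of their subsequential limits equals $\kappa_l(G)$. Hence $n\theta_k\to\tau\kappa_k(G)$. ∎

## S4. Proof of Theorem 4.3

Part (b) follows from Theorem 4.1. For part (a), we construct a null population that imitates the spike in the first $k$ Chebyshev statistics. Write $\beta_j=\beta_j(h)$ and $\beta=(\beta_1,\dots,\beta_k)$.

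### S4.1. A least favorable radial law

Suppose two admissible diagonal matrices $D,D'$ of squared radii satisfy
$$
n(d_l'-d_l)=a_l,\qquad 1\le l\le k, \tag{S4.1}
$$
for a fixed $a\in\mathbb R^k$. By Lemma S5.3 and $d_l\to0$, the difference of the corresponding means of $(\xi_1,\dots,\xi_k)$ tends to $Ma$. Here $M$ is a fixed triangular matrix with nonzero diagonal. Choose $a=M^{-1}\beta$.

Since $G$ has a density, its moment matrix is invertible. There is therefore a polynomial $q_n$ of degree at most $k$ with
$$
\int q_n\,dG=0,\qquad \int\zeta^lq_n\,dG=\frac{a_l}{n\varepsilon^l}\quad(1\le l\le k).
$$
Because $n\varepsilon^k\to\infty$, we have $q_n\to0$ uniformly on $[-1,1]$. Set $dG_n=(1+q_n)\,dG$. By Lemma S5.4, we can generate $D$ from $G$ and $D'$ from $G_n$, independently of $X_0$, so that (S4.1) holds with probability tending to one.

### S4.2. Its likelihood ratio

Fix a sequence of pairs satisfying (S4.1), and let $\nu,\nu'$ be the two conditional null laws of the spectrum. Let $\eta$ be the vector $(\xi_j)_{j\le k}$ centered by its mean under $\nu$. By Lemma S5.2, $\eta$ converges to $N(0,I)$ under $\nu$ and to $N(\beta,I)$ under $\nu'$.

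By Theorem 3.1, the same limits hold under the approximating laws $\mu_\theta$ and $\mu_{\theta'}$. These belong to one exponential family, so
$$d\mu_{\theta'}/d\mu_\theta=e^{\ell_n(\eta)}$$
for an affine function $\ell_n$.

We claim that $\ell_n(y)\to\beta\cdot y-|\beta|^2/2$. For a closed ball $O$, the ratio $\mu_{\theta'}(\eta\in O)/\mu_\theta(\eta\in O)$ has a finite positive limit. This ratio is an average of $e^{\ell_n}$ over $O$, and so equals $e^{\ell_n}$ at some point of $O$. Taking $k+1$ small balls around affinely independent points shows that the coefficients of $\ell_n$ are bounded. Testing against compactly supported continuous functions, every subsequential limit $\ell$ satisfies $dN(\beta,I)=e^\ell\,dN(0,I)$. This proves the claim.

Under $\nu$, Theorem 3.1 gives $d\mu_\theta/d\nu\to1$ and $d(\nu'-\mu_{\theta'})/d\nu\to0$ in $L^1$. Let $L_n'$ be $d\nu'/d\nu$ evaluated at the spectrum of $S=X_0DX_0^\top$. Using Lemma S5.2 again,
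$$
\log L_n'=\sum_{j\le k}\Big(\beta_j\xi_j(W)-\frac{\beta_j^2}2\Big)+o_P(1). \tag{S4.2}
$$
The variable $L_n'$ is defined for every pair $D,D'$, and (S4.2) also holds unconditionally. The size of $\varphi_n$ under $\mathrm{Ell}(G_n,0)$ is exactly $\mathrm E[L_n'\varphi_n(S)]$.

### S4.3. The Neyman–Pearson bound

Under $\mathrm{Ell}(G,h)$, the law of the spectrum does not depend on $v$, so we may take $v$ uniform on the sphere. Then the density of $(I+hvv^\top)^{1/2}X_0$ relative to $X_0$ depends only on the eigenvalues of $W$. It is therefore the likelihood ratio $L_n$ of Lemma S5.1(c), and the power is $\mathrm E[L_n\varphi_n(S)]$.

By that lemma and (S4.2),
$$(L_n',L_n)\xrightarrow{d}\big(L',\,L'e^{\Lambda Y-\Lambda^2/2}\big),$$
where $\Lambda=\Lambda_k(h)$, $\mathrm EL'=1$, and $Y$ is standard normal and independent of $L'$. Both sequences are uniformly integrable, because they are nonnegative and they and their limits have mean one.

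For any $t>0$, we have $L_n\varphi_n\le tL_n'\varphi_n+(L_n-tL_n')_+$. Consequently,
$$
\limsup\mathrm E[L_n\varphi_n(S)]\le t\alpha+\mathrm E\big(e^{\Lambda Y-\Lambda^2/2}-t\big)_+ .
$$
At $t=e^{\Lambda z_\alpha-\Lambda^2/2}$, the right side equals $\Phi(\Lambda-z_\alpha)$. ∎

## S5. Technical lemmas

**Lemma S5.1 (Results from the literature).**

(a) (Bai and Silverstein, 2004; Pan and Zhou, 2008.) The $\xi_j(S_0)$ converge jointly to independent Gaussian variables. The fourth cumulant of the directions affects only the variance of $\xi_1$ and the mean of $\xi_2$. The limits are standard for $j\ge3$, and for all $j$ when the directions are Gaussian. The limit theorem extends to test functions analytic near the spectrum.

(b) (Yin, Bai and Krishnaiah, 1988; Bai, Miao and Pan, 2007.) In probability, $\|S_0\|\to(1+\sqrt c)^2$, and $v^\top S_0^lv\to\int\lambda^ldF_c$ for deterministic unit vectors $v$.

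(c) (Onatski, Moreira and Hallin, 2013.) For $0<h<\sqrt c$, let $L_n$ be the eigenvalue likelihood ratio of the Gaussian spiked model relative to $W$. Under the null, $\log L_n$ equals $-\frac12\log\det(z_nI-W)$, with $z_n=1+c_n+h+c_n/h$, up to a deterministic term and $o_P(1)$. Its limit is $N(-s^2/2,s^2)$ with $s^2=-\frac12\log(1-h^2/c)$. Expanding the logarithm in Chebyshev polynomials and using (a), we get
$$\log L_n\xrightarrow{d}\sum_{j\ge1}\big(\beta_jY_j-\beta_j^2/2\big),$$
jointly with $\xi_j(W)\xrightarrow{d}Y_j$, where the $Y_j$ are i.i.d. standard normal.

(d) (The Bakry–Émery inequality; see Bobkov and Ledoux, 2000.) Let $\pi$ have density $e^{-V}$ on an open convex set, with $\nabla^2V\succeq aI$ and $a>0$. If $\pi'$ has a smooth positive density relative to $\pi$, then
$$\mathrm{KL}(\pi'\,|\,\pi)\le\frac1{2a}\,\mathrm E_{\pi'}|\nabla\log(d\pi'/d\pi)|^2.$$

(e) (Nourdin, Nualart and Poly, 2013.) Consider random vectors of fixed dimension whose coordinates are polynomials of bounded degree in independent standard Gaussians. If they converge in law, and the expected determinant of the Gram matrix of their gradients is bounded away from zero, then they converge in total variation.

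(f) (Prokhorov's theorem; see Bally and Caramellino, 2016.) For i.i.d. vectors with finite nonsingular covariance, the central limit theorem holds in total variation if some convolution power of their law has a density.

(g) (Guionnet and Maïda, 2005.) Let $A$ be real symmetric $n\times n$ matrices of bounded norm whose spectral laws converge to $G$. For $u$ uniform on the unit sphere and small $|t|$,
$$\frac2n\log\mathrm E\exp\Big(\frac{nt}2u^\top Au\Big)\to\sum_{l\ge1}\frac{\kappa_l(G)}{l}t^l .$$

**Lemma S5.2.** Fix the radii, and let $\sigma=1$ and $0\le h<\sqrt c$. Then $\bar m_l\to c\int\lambda^ldF_c$ for each $l$, and for each $j$,
$$\xi_j(S)-\bar{\mathrm E}\xi_j(S)=\xi_j(S_0)+\beta_j(h)+o_P(1).$$

*Proof.* First let $h=0$. Truncate the coordinates at $\sqrt n$, then center and rescale them. By the fourth moment assumption, this changes $X_0$ and $X$ by $o_P(1/n)$ in norm, and hence changes each trace by $o_P(1)$. We may thus assume $\mathrm E|x|^q\le C_qn^{(q-4)/2}$ for $q\ge4$.

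Expand over closed walks $\gamma$ of length $2l$ in the complete bipartite graph:
$$
\operatorname{tr}S^l-\operatorname{tr}S_0^l=n^{-l}\sum_\gamma(\rho_\gamma-1)x_\gamma,\qquad |\rho_\gamma-1|\le C\varepsilon. \tag{S5.1}
$$
Here $x_\gamma$ and $\rho_\gamma$ are products along the walk. Write $g_\gamma$ for $x_\gamma$ with Gaussian coordinates. We claim that
$$
\sum_\gamma|\mathrm Eg_\gamma|\le Cn^{l+1},\qquad
\sum_\gamma|\mathrm Ex_\gamma-\mathrm Eg_\gamma|\le Cn^l,\qquad
\sum_{\gamma,\gamma'}|\operatorname{Cov}(x_\gamma,x_{\gamma'})|\le Cn^{2l}.
$$

A nonzero term corresponds to a connected graph whose edge multiplicities $q_e$ are all at least two. Consider a shape with $V$ vertices and $E$ distinct edges. After division by $n^l$, or by $n^{2l}$ for pairs, it contributes at most
$$Cn^{V-E}\prod_en^{1-q_e/2}\,\mathrm E|x|^{q_e},$$
and the same bound holds for Gaussian coordinates. Each edge factor is $O(1)$, and is $O(1/n)$ if $q_e\ge4$.

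A graph containing a cycle has $V\le E$, and so contributes $O(1)$. On a tree, each closed walk uses each edge an even number of times. A tree therefore contributes $O(1)$ unless all $q_e=2$, in which case it contributes $O(n)$. These last trees cancel in the second sum. They do not occur in the third, because the two walks must share an edge. This proves the claim.

It follows that (S5.1) has variance $O(\varepsilon^2)$. Its mean is within $O(\varepsilon)$ of its Gaussian mean, which is $O(n\varepsilon)$. This proves the lemma for $h=0$.

For $h>0$, let $\tilde S$ be the matrix without the spike. The difference
$$\operatorname{tr}\big((I+hvv^\top)\tilde S\big)^l-\operatorname{tr}\tilde S^l$$
is a fixed polynomial in $h$ and the numbers $v^\top\tilde S^av$, $a\le l$. Since $\|\tilde S-S_0\|=O_P(\varepsilon)$, Lemma S5.1(b) shows that it converges to a constant depending only on $l$, $h$ and $c$. For Gaussian directions and unit radii, Lemma S5.1(c) and Le Cam's third lemma identify the resulting shift of $\xi_j$ as $\beta_j(h)$. ∎

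**Lemma S5.3.** Let $S=X_0DX_0^\top$ with Gaussian directions, and let $d_l=n^{-1}\operatorname{tr}(D-I)^l$. Then
$$\bar m_l=b_{n,l}\,d_l+Q_{n,l}(d_1,\dots,d_{l-1}),$$
where $b_{n,l}\to c^l$ and $Q_{n,l}$ is a polynomial of bounded degree with convergent coefficients. Hence the map $(d_l)_{l\le k}\mapsto(\bar m_l)_{l\le k}$ has a polynomial inverse with convergent coefficients.

*Proof.* Wick's formula writes $\bar{\mathrm E}\operatorname{tr}S^l$ as a sum, over pairings, of terms $n^{-l}p^a\prod_{r=1}^q\operatorname{tr}D^{l_r}$. Here $\sum_rl_r=l$ and $a+q\le l+1$. Only terms with $q=1$ involve $\operatorname{tr}D^l$, and exactly one of these has $a=l$. Divide by $n$ and expand in powers of $D-I$. ∎

**Lemma S5.4.** Let $G$ have a density on $[-1,1]$, and let $dG_n=(1+q_n)\,dG$ be probability laws with $\sup|q_n|\to0$. Samples of size $n$ from $G$ and $G_n$ can be coupled so that their centered power sums of orders $1,\dots,k$ agree with probability tending to one.

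*Proof.* Let $V(\zeta)=(\zeta,\dots,\zeta^k)$, and let $C_G$ be its covariance under $G$, which is nonsingular. A sum of $k$ independent copies of $V(\zeta)$ has a density, since the Jacobian is a multiple of a Vandermonde determinant. By Lemma S5.1(f), the normalized centered sum under $G$ tends to $N(0,C_G)$ in total variation.

For the other sample, write
$$G_n=\tfrac12G+\tfrac12(1+2q_n)G .$$
Condition on the component labels and on the draws from the second component. Center the draws from the first component under $G$ and divide their sum by $\sqrt n$. With probability tending to one, its conditional law is within $o(1)$ of $N(0,C_G/2)$ in total variation.

The rest of the normalized centered sum is determined by the conditioning. By the Lindeberg theorem, it converges weakly to $N(0,C_G/2)$. Convolution with a fixed nondegenerate Gaussian turns weak convergence into convergence in total variation. Thus the full sum also tends to $N(0,C_G)$ in total variation. Couple the two sums maximally, and then draw each sample conditionally on its sum. ∎
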